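\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fs}{\mathfrak s}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}

\begin{document}

\title[The LASSO with a mixture design]
{A short proof of the LASSO prediction bound for Gaussian mixture designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Assoweh, Caron and Chr\'etien stated a fast rate prediction bound for the
LASSO when the columns of the design come from a Gaussian mixture with $K$
incoherent centers. We give a short proof of their inequality, with smaller
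constants, by constructing one dual vector.

Their statement needs an amendment. One of its hypotheses can never hold, and
without that hypothesis the announced probability is false. We obtain the
announced probability whenever the active centers satisfy two standard
conditions. Under their coherence and sparsity bounds, with the free factor
in the latter set to one, these conditions fail with probability
$O(K^{-\alpha})$, where $\alpha$ is the confidence exponent. Under the
coherence bound of the first version of their paper, they always hold.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about prediction in the linear model $y=X\beta+z$, where
$X\in\R^{n\times p}$ has many nearly parallel columns and
$z\sim\mathcal N(0,\sigma^2I)$. The estimator is the LASSO \cite{Tib}, that
is, any
\begin{equation}\label{lasso}
\hat\beta\in\operatorname*{Argmin}_{x\in\R^p}\
\tfrac12\|y-Xx\|_2^2+\lambda\|x\|_1 .
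\end{equation}

When the columns have unit norm and the coherence
$\mu(X)=\max_{i\ne j}|\langle X_i,X_j\rangle|$ is small, Cand\`es and Plan
\cite{CP} bound the squared prediction error by a multiple of
$\sigma^2s\log p$ for most $s$-sparse vectors. For correlated designs, oracle
inequalities that use the geometry of the columns are given in
\cite{GL,HL,DHL}. Procedures that cluster the columns first are studied in
\cite{BRGZ}.

Assoweh, Caron and Chr\'etien \cite{ACC} draw the columns from a Gaussian
mixture and ask for incoherence of the centers only. They pick one
representative column in each active cluster and transfer the conditions of
\cite{CP} to $X$. This takes a small ball estimate, a conditional matrix
Chernoff bound and a long perturbation analysis. We know of no other proof of
their theorem.

Our purpose is to give a simpler one. We write each column in terms of its
angle to the center and an independent direction. The representatives depend
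on the angles alone, so their selection causes no conditioning problem, and a
single singular value estimate controls all the directions. A fixed point
then gives a dual vector, and the bound follows by convexity.

The theorem of \cite{ACC} cannot be kept word for word. As printed it is
vacuous, and once the impossible hypothesis is removed it is false. Both
facts are proved in Section~\ref{amend}, which the rest of the paper does not
use. Theorem~\ref{main} keeps the whole inequality and offers two repairs:
one changes the probability, the other changes a logarithm in the hypotheses.

\section{Basic results on the LASSO}

\subsection{Background}
We write $\|M\|$ for the operator norm,
$\sigma_{\min}(M)=\min_{\|x\|_2=1}\|Mx\|_2$, $M_I$ for the columns indexed by
$I$, and $P_U$ for the orthogonal projection onto $U$. With
$h=X(\hat\beta-\beta)$, the optimality condition for \eqref{lasso} is
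\begin{equation}\label{kkt}
X^t(z-h)\in\lambda\,\partial\|\cdot\|_1(\hat\beta).
\end{equation}

\subsection{Dual viewpoint}
The next lemma is a variant of the dual certificate inequality of Zhang and
Zhang \cite[Section 3.2]{ZZ}. The way to get leading constant one goes back
to \cite{KLT}.

\begin{lem}\label{dual}
If $\|X^tu\|_\infty\le\lambda$, then for every $x\in\R^p$,
\[
\|X(\hat\beta-\beta)\|_2^2\le\|X(x-\beta)\|_2^2+\|z-u\|_2^2+2\Delta,
\qquad \Delta=\lambda\|x\|_1-\langle u,Xx\rangle .
\]
\end{lem}

\begin{proof}
Let $d=X(\hat\beta-x)$. By \eqref{kkt} and the hypothesis on $u$,
\[
\lambda\|x\|_1+\langle z-h,d\rangle\ge\lambda\|\hat\beta\|_1
\ge\langle u,Xx\rangle+\langle u,d\rangle .
\]
Hence
$2\langle h,d\rangle\le2\langle z-u,d\rangle+2\Delta
\le\|z-u\|_2^2+\|d\|_2^2+2\Delta$.
The left side equals $\|h\|_2^2+\|d\|_2^2-\|X(x-\beta)\|_2^2$.
\end{proof}

\section{The mixture model and a sketch of the argument}

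\subsection{The model}
The centers are the unit columns $\fC_1,\dots,\fC_K$ of
$\fC\in\R^{n\times K}$, with $K\ge2$. The set $\{1,\dots,p\}$ is partitioned
into clusters $\cJ_k$ of sizes $n_k\ge1$, and $k_j$ is the cluster of $j$.
The columns of the design are
\[
X_j=\frac{\fC_{k_j}+E_j}{\|\fC_{k_j}+E_j\|_2},
\qquad E_j\sim\mathcal N(0,\fs^2I),\quad\fs>0 .
\]
The vectors $E_1,\dots,E_p,z$ are independent. The partition and $\beta$ are
drawn independently of them, so the random permutation of the columns in
\cite{ACC} plays no role.

\subsection{Representatives and the proxy}
Let $b_k=\sum_{j\in\cJ_k}\beta_j$. The active clusters form the set
$\cK=\{k:b_k\ne0\}$, of size $s\ge1$; this is the $s^*$ of \cite{ACC}. Put
\[
\varepsilon=(\operatorname{sgn}b_k)_{k\in\cK},\qquad G=\fC_\cK^t\fC_\cK .
\]
For $k\in\cK$, the representative $j_k^*\in\cJ_k$ minimizes
$\|X_j-\fC_k\|_2$. The proxy $\beta^*$ has support $T^*=\{j_k^*:k\in\cK\}$
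and entries $\beta^*_{j_k^*}=b_k$. We set $\gamma=\beta^*-\beta$.

\subsection{The inequality to be proved}
Throughout, $\alpha\ge1$, $r\in(0,1/2)$ and
$\lambda=2\sigma\sqrt{2\alpha\log p}$. For $\rho\in(0,1)$ let
\[
C_{\alpha,n,\rho}=\sqrt\alpha+\sqrt{\frac{\log n}{\log(1/\rho)}},\qquad
r^*=r\Big(\frac12+\frac{C_{\alpha,n,\rho}}{10}\Big)
\Big(2+\frac r2+\frac{r\,C_{\alpha,n,\rho}}{10}\Big).
\]
The main theorem of \cite{ACC} announces that
\begin{equation}\label{target}
\|X(\hat\beta-\beta)\|_2^2\le\frac{3\lambda s}{1-r^*}
\Big(\frac32\lambda+\sqrt{1+r^*}\,\|X\gamma\|_2\Big)+\|X\gamma\|_2^2
\end{equation}
with probability at least $1-C_{\alpha,n,\rho}(\rho^\alpha+p^{-\alpha})$. It
is understood that $r^*<1$.

We shall apply Lemma~\ref{dual} with $x=\beta^*$. An active cluster adds
nothing to $\Delta$ if $\langle X_{j_k^*},u\rangle=\lambda\varepsilon_k$. We
enforce this equality only where $\beta$ happens to be concentrated on the
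representative, an event of probability at most $1/n_k$. The other active
clusters make $\|X\gamma\|_2$ large enough to pay for their share of
$\Delta$.

\section{The general theorem and its proof}

\subsection{Statement}

\subsubsection{Assumptions}
As in \cite{ACC}, let $C_\mu=r/(1+\alpha)$ and
$C_{\rm spar}=r^2/((1+\alpha)e^2)$. The constant $C_K>0$ is arbitrary. The
constants $c\in(0,1]$ and $p_0$ will depend on $C_K$ only.

\begin{ass}\label{coh}
The centers are incoherent: $\mu(\fC)\le C_\mu/\log K$.
\end{ass}

\begin{ass}\label{spar}
Few clusters are active: $s\le C_{\rm spar}K/(\|\fC\|^2\log K)$.
\end{ass}

\begin{ass}\label{gen}
The set $\cK$ is uniform among the subsets of $\{1,\dots,K\}$ of size $s$.
Given $\cK$, the vector $\varepsilon$ is uniform on $\{-1,1\}^\cK$.
\end{ass}

\begin{ass}\label{dim}
The dimensions satisfy $K\le C_K\log p$, $n\ge\frac{\alpha+1}c\log p$ and
$p\ge p_0$.
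\end{ass}

\begin{ass}\label{var}
The clusters are tight: $\fs\le1/(n\sqrt{\log(1/\rho)})$, where
$p\le0.01\,\rho^{1-(\alpha+1)\log(K)^2}$.
\end{ass}

\begin{rem}
In \cite{ACC} the constant $c$ is unspecified, and the short form of the
theorem takes $p$ large. The sparsity bound there has an extra factor
$K_o\le1/\rho$. We cover $K_o\le1$, and Proposition~\ref{counter} shows that
$K_o$ must be restricted. The variance bound there implies
\[
\fs\le\frac{0.1\,r}{n\sqrt{\kappa\log(1/\rho)}},\qquad
\kappa^n=\frac{\alpha(1-e^{-1})}{\vartheta_*C_\chi\log(p)^{\nu-1}},
\]
where $\vartheta_*\log(p)^\nu\le p$ is a lower bound on cluster sizes. Thus
$\kappa^n\ge1/(pC_\chi)$. For any value of the constant $C_\chi$ up to
$e^{4n}$ we get $\kappa\ge e^{-5}$, hence the bound on $\fs$ in
Assumption~\ref{var}. We need no lower bound on the cluster sizes.
\end{rem}

\subsubsection{The theorem}
The assumptions enter only through the size conditions
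\begin{equation}\label{H}
K+\alpha\log p\le c_0n,\qquad K\le c_0\,p^{1/100},\qquad s\,\fs\sqrt n\le c_0,
\end{equation}
and two conditions on the centers, familiar from \cite{Fuchs,Tropp,CP}:
\begin{equation}\label{C}
\sigma_{\min}(G)\ge1-r,\qquad
|\langle\fC_l,\fC_\cK G^{-1}\varepsilon\rangle|\le0.9
\quad\text{for all }l\notin\cK .
\end{equation}

\begin{theo}\label{main}
There are absolute constants $c_0,C>0$ such that the inequality
\begin{equation}\label{bound}
\|X(\hat\beta-\beta)\|_2^2\le\frac{4\lambda^2s}{1-r}
+\lambda s\|X\gamma\|_2+\|X\gamma\|_2^2
\end{equation}
holds with probability at least
\begin{itemize}
\item[(a)] $1-p^{-\alpha}$, for each fixed partition and $\beta$ satisfying
\eqref{H} and \eqref{C};
\item[(b)] $1-p^{-\alpha}-CK^{-\alpha}$, under
Assumptions~\ref{coh}--\ref{var};
\item[(c)] $1-p^{-\alpha}$, under Assumptions~\ref{spar}, \ref{dim} and
\ref{var}, if $\mu(\fC)\le C_\mu/\log p$.
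\end{itemize}
\end{theo}

\begin{rem}
Since $r^*\ge r$, inequality \eqref{bound} implies \eqref{target} term by
term. Since $C_{\alpha,n,\rho}\ge1$, the probability in (a) and (c) is at
least the announced one. The coherence bound in (c) is the one used in the
first version of \cite{ACC}.
\end{rem}

\subsection{Preliminaries: conditions on the design and the noise}
Fix the partition and $\beta$. Write $E_j=\fs(g_j\fC_{k_j}+\chi_j\xi_j)$,
where $g_j$ is standard normal, $\chi_j$ is a chi variable with $n-1$ degrees
of freedom, and $\xi_j$ is uniform on the unit sphere of $\fC_{k_j}^\perp$.
All these variables are independent. Then
\[
X_j=\cos\theta_j\,\fC_{k_j}+\sin\theta_j\,\xi_j ,
\]
where the angles $\theta_j\in(0,\pi)$ are i.i.d.\ and independent of
$\Xi=(\xi_1,\dots,\xi_p)$. Each representative has the smallest angle in its
cluster. So $T^*$, $\gamma$ and
\[
\delta=\max_j\sin\theta_j,\qquad
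A=\Big\{k\in\cK:\ \max_{j\in\cJ_k}|\gamma_j|<|b_k|/2\Big\}
\]
depend only on the angles. Let $W$ be the span of all the centers, and let $V$
be the span of $W$ and the columns of $\Xi_{T^*}$. For $1\le k\le K$ put
\[
t_k(w)=\max_{j\in\cJ_k\setminus T^*}|\langle\xi_j,w\rangle|
\qquad(\max\emptyset=0).
\]
Finally, set $\eta=1/100$.

\begin{prop}\label{good}
If \eqref{H} holds with $c_0$ small enough, then with probability at least
$1-p^{-\alpha}$ all of the following are true.
\begin{itemize}
\item[(i)] For all $j$, $\cos\theta_j>0$ and
$(1-\eta)\delta\le\sin\theta_j\le\delta\le\eta/s$.
\item[(ii)] $\|P_W\Xi_{T^*}\|\le\eta$ and
$\sigma_{\min}(P_{W^\perp}\Xi_{T^*})\ge1-\eta$.
\item[(iii)] For all $w\in V$, both $\max_kt_k(w)$ and
$(\sum_{k\in A}t_k(w)^2)^{1/2}$ are at most $\eta\|w\|_2$.
\item[(iv)] $\delta\|b_{\cK\setminus A}\|_2\le3\|X\gamma\|_2$.
\item[(v)] There is a vector $z'$ with $\|z-z'\|_2\le0.6\lambda\sqrt s$ and
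\begin{equation}\label{B}
\fC_\cK^tz'=0,\quad\Xi_{T^*}^tz'=0,\quad
\|\fC^tz'\|_\infty\le\lambda/20,\quad\|\Xi^tz'\|_\infty\le\lambda/2 .
\end{equation}
\end{itemize}
\end{prop}

The proof is given in Sections~\ref{sdir}--\ref{snoise}.

\subsection{Proof of the prediction bound}
We prove part (a), on the event of Proposition~\ref{good}. Parts (b) and (c)
are reduced to it in Section~\ref{scent}.

\subsubsection{The dual vector}
Let $R=\sqrt{s/(1-r)}$, so that $\sqrt s\le R\le\sqrt{2s}$, and let $D$ be
the closed ball of radius $1.2R$ in $V$. For $w\in D$ put
$m_k=\delta(\frac12+t_k(w))$. By (i) and (iii),
$m_k\le\delta\sqrt s\le\eta$. Define $a,a'\in\R^\cK$ by
\[
a_k=\varepsilon_k\frac{1-m_k}{\cos\theta_{j_k^*}},\qquad
a'_k=\varepsilon_k
\frac{\delta\big(\frac12+t_k(w)\mathbf 1_{k\in A}\big)}{\sin\theta_{j_k^*}} .
\]
We have $1-m_k\le\varepsilon_ka_k\le1+\delta$. Using (i) and (iii) again,
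\[
\|a-\varepsilon\|_2\le\delta s\le\eta,\qquad
\|a'\|_2\le\frac{\sqrt s/2+1.2\eta R}{1-\eta}\le0.52R .
\]
Let $w_0=\fC_\cK G^{-1}a$. By \eqref{C},
$\|\fC_\cK G^{-1}\|\le(1-r)^{-1/2}$, so $\|w_0\|_2\le1.01R$. By (ii), the
range of $P_{W^\perp}\Xi_{T^*}$ contains a unique $w_1$ with
$\Xi_{T^*}^tw_1=a'-\Xi_{T^*}^tw_0$, and
\[
\|w_1\|_2\le\frac{0.52R+1.01\eta R}{1-\eta}\le0.54R .
\]
The vectors $w_0,w_1\in V$ are orthogonal, and $1.01^2+0.54^2<1.2^2$. Thus
$w\mapsto w_0+w_1$ is a continuous map from $D$ to $D$. By Brouwer's theorem
it has a fixed point $w$. (For an earlier use of that theorem in a
primal--dual construction, see \cite{RWRY}.) The vector $u=z'+\lambda w$
satisfies
\begin{equation}\label{u}
\fC_\cK^tu=\lambda a,\qquad\Xi_{T^*}^tu=\lambda a',\qquad
\|z-u\|_2\le1.8\lambda R .
\end{equation}

\subsubsection{Control of $\|X^tu\|_\infty$}
For a representative, \eqref{u} gives
\begin{equation}\label{rep}
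\varepsilon_k\langle X_{j_k^*},u\rangle
=\lambda\big(1-\delta\,t_k(w)\mathbf 1_{k\notin A}\big)\in[0,\lambda].
\end{equation}
For $j\in\cJ_k\setminus T^*$, \eqref{B} gives
$\sin\theta_j|\langle\xi_j,u\rangle|\le\lambda m_k$. It remains to see that
$\cos\theta_j|\langle\fC_k,u\rangle|\le\lambda(1-m_k)$. If $k\in\cK$, this
follows from \eqref{u} and $\cos\theta_j\le\cos\theta_{j_k^*}$. If
$k\notin\cK$, then $w_1\perp W$, \eqref{C} and \eqref{B} give
\[
|\langle\fC_k,u\rangle|
\le\lambda\big(0.05+0.9+\sqrt2\,\|a-\varepsilon\|_2\big)
\le\lambda(1-\eta)\le\lambda(1-m_k).
\]
Hence $\|X^tu\|_\infty\le\lambda$.

\subsubsection{Control of $\Delta$}
Take $x=\beta^*$ in Lemma~\ref{dual}. By \eqref{rep}, (iii), the
Cauchy--Schwarz inequality and (iv),
\[
\Delta=\lambda\delta\sum_{k\in\cK\setminus A}t_k(w)|b_k|
\le\lambda\cdot1.2\eta R\cdot\sqrt s\cdot3\|X\gamma\|_2
\le\tfrac12\lambda s\|X\gamma\|_2 .
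\]
Together with \eqref{u} and $1.8^2<4$, this proves \eqref{bound}. \qed

\section{Checking the conditions}

We use two classical facts. For a standard Gaussian $N\times m$ matrix
$\Gamma$ and $t>0$, each of the inequalities
\begin{equation}\label{DS}
\|\Gamma\|\le\sqrt N+\sqrt m+t,\qquad
\sigma_{\min}(\Gamma)\ge\sqrt N-\sqrt m-t
\end{equation}
fails with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}. A
$1$-Lipschitz function of $z$ exceeds its median by more than $\sigma t$ with
probability at most $\frac12e^{-t^2/2}$ \cite[Section 1.1]{LT}.

Put $\tau=\eta/14$ and take $c_0\le\tau^2$, so that $\sqrt K\le\tau\sqrt n$.
We always apply \eqref{DS} with $t=\tau\sqrt n$.

\subsection{Control of the directions}\label{sdir}

\begin{lem}\label{dir}
Let $I$ be a fixed set of at most $K$ indices, and let $U$ be a subspace of
dimension at most $2K$, independent of $\Xi_I$. With probability at least
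$1-4e^{-\tau^2n/2}$,
\[
\|P_U\Xi_I\|\le\eta,\qquad\sigma_{\min}(P_{U^\perp}\Xi_I)\ge1-\eta .
\]
\end{lem}

\begin{proof}
Condition on $U$. We may obtain $\Xi_I$ by normalizing the columns of
$\Gamma-F$, where $\Gamma$ is standard Gaussian and
$F_j=\langle\fC_{k_j},\Gamma_j\rangle\fC_{k_j}$. The Frobenius norm of $F$ is
the length of a standard Gaussian vector in $\R^I$. By \eqref{DS}, with the
stated probability, $\|F\|\le2\tau\sqrt n$, $\|P_U\Gamma\|\le4\tau\sqrt n$,
and the singular values of $\Gamma$ are within $2\tau\sqrt n$ of $\sqrt n$.
Then the singular values of $\Gamma-F$, and hence its column norms, are within
$4\tau\sqrt n$ of $\sqrt n$. Also $\|P_U(\Gamma-F)\|\le6\tau\sqrt n$.
Therefore
\[
\|P_U\Xi_I\|\le\frac{6\tau}{1-4\tau}\le\eta,\qquad
\sigma_{\min}(P_{U^\perp}\Xi_I)\ge\frac{1-10\tau}{1+4\tau}\ge1-\eta .
\qedhere
\]
\end{proof}

\subsection{Properties of the design}
\emph{Proof of} (i). Except with probability $4pe^{-\tau^2n/2}$, we have
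$|g_j|\le\tau\sqrt n$ and $|\chi_j-\sqrt n|\le3\tau\sqrt n$ for all $j$. Then
$\|E_j\|_2\le2c_0\le\tau$. So $\cos\theta_j>0$, and
$\sin\theta_j=\fs\chi_j/\|\fC_{k_j}+E_j\|_2$ lies between
$(1-5\tau)\fs\sqrt n$ and $(1+5\tau)\fs\sqrt n$. With \eqref{H}, this gives
(i).

For (ii)--(iv) we apply Lemma~\ref{dir} conditionally on the angles.

\emph{Proof of} (ii). Take $I=T^*$ and $U=W$.

\emph{Proof of} (iii). Take $U=V$. Let $I$ run over the singletons outside
$T^*$, and over the $\prod_{k\in A}n_k$ sets formed by choosing at most one
index from each $\cJ_k\setminus T^*$, $k\in A$. The bounds
$\|\Xi_I^tw\|_2\le\eta\|w\|_2$ for $w\in V$ give (iii).

To count these sets, observe that $k\in A$ forces
$|\beta_{j_k^*}|>|b_k|/2>|\beta_j|$ for all other $j\in\cJ_k$. This leaves at
most one possible value of $j_k^*$. The representatives are independent and
uniform in their clusters, so
\[
\bE\prod_{k\in A}n_k=\prod_{k\in\cK}\big(1+(n_k-1)\bP(k\in A)\big)\le2^s .
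\]

\emph{Proof of} (iv). Form $I$ by choosing, for each $k\in\cK\setminus A$, an
index $j\in\cJ_k$ with $|\gamma_j|\ge|b_k|/2$. Then $X\gamma=v+\Xi_Ix$, where
$x_j=\gamma_j\sin\theta_j$ and $v$ is independent of $\Xi_I$. With $U=\R v$,
the lemma and (i) give
\[
\|X\gamma\|_2\ge\|P_{U^\perp}\Xi_Ix\|_2
\ge\tfrac12(1-\eta)^2\delta\|b_{\cK\setminus A}\|_2
\ge\tfrac13\delta\|b_{\cK\setminus A}\|_2 .
\]

Averaging the union bound over the angles, (i)--(iv) hold except with
probability $4(2p+2^s+2)e^{-\tau^2n/2}$. Since $s+\alpha\log p\le c_0n$, this
is at most $p^{-\alpha}/2$ for small $c_0$.

\subsection{Control of the noise}\label{snoise}
To prove (v), we project the noise as in \cite{DHL} and bound a median as in
\cite{BT,BLT}. Fix the design. Let $B$ be the closed set of vectors
satisfying \eqref{B}, and let $P$ be the projection onto the span of the
columns of $\fC_\cK$ and $\Xi_{T^*}$. Its rank is at most $2s$.

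The inner product of $z-Pz$ with a unit vector is a centered Gaussian of
variance at most $\sigma^2$. Its modulus exceeds $\sigma t$ with probability
at most $\min(1,1/t)e^{-t^2/2}$. A union bound and Markov's inequality give
\[
\bP(z-Pz\notin B)+\bP\big(\|Pz\|_2>0.1\lambda\sqrt s\big)
\le\frac K{p^{1/100}}+\frac1{\sqrt{2\log p}}+\frac{25}{\log p}.
\]
For small $c_0$ this is less than $1/2$, because \eqref{H} gives
$p\ge(K/c_0)^{100}$. So the $1$-Lipschitz function
$\operatorname{dist}(z,B)$ has median at most $0.1\lambda\sqrt s$. It exceeds
its median by more than $\lambda/2$ with probability at most $p^{-\alpha}/2$.
This proves (v) and Proposition~\ref{good}. \qed

\subsection{Properties of the centers}\label{scent}
For part (b) we follow the usual scheme for random supports and signs
\cite{Tropp,CP}. Like \cite{ACC}, we rely on the random submatrix estimate of
Chr\'etien and Darses. We use it in the following form
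\cite[(4.10) and Propositions 4.1, 4.2]{CD}. Let $\cK$ be uniform of size $s$
and let $q=s\|\fC\|^2/K$. For all $x,v>0$ such that the three bases below are
less than one,
\begin{equation}\label{CD}
\bP(\|G-I\|\ge r)\le216K\Big[
\Big(\frac{4eqx}{r^2}\Big)^{r^2/(4v)}+\Big(\frac{eq}x\Big)^x
+\Big(\frac{eq}v\Big)^{v/\mu(\fC)^2}\Big].
\end{equation}
Their parameters $r,u^2,v^2$ are our $r/2$, $x\|\fC\|^2$, $v$. Their full
rank hypothesis is met by writing $\fC$ in an orthonormal basis of $W$.

\begin{lem}\label{centers}
Under Assumptions~\ref{coh}--\ref{gen}, condition \eqref{C} fails with
probability at most $CK^{-\alpha}$, where $C$ is absolute.
\end{lem}

\begin{proof}
Let $L=(1+\alpha)\log K$. Then $\mu(\fC)\le r/L$, $q\le r^2/(e^2L)$ and
$Ke^{-L}=K^{-\alpha}$. By enlarging $C$ we may assume that $L$ exceeds any
given absolute constant. With $x=L/100$ and $v=r^2/L$, the bases in
\eqref{CD} are at most $e^{-4}$, $10/L^2$ and $e^{-1}$. Each of the three
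terms is then at most $e^{-L}$. So the first half of \eqref{C} fails with
probability at most $648K^{-\alpha}$.

Next let $Y_l=(L/r)^2\sum_{k\in\cK\setminus\{l\}}\langle\fC_k,\fC_l\rangle^2$.
This is a sum of $s$ numbers in $[0,1]$ sampled without replacement, with
mean at most $(L/r)^2q\le L/e^2$. Its exponential moments are at most those
for sampling with replacement \cite[Theorem 4]{Hoe}, so
\[
\bE e^{1.4Y_l}\le\exp\big((e^{1.4}-1)L/e^2\big)\le e^{L/2}.
\]
Fix $\cK$ with $\sigma_{\min}(G)\ge1-r>r$, and $l\notin\cK$. Then
$\langle G^{-1}\fC_\cK^t\fC_l,\varepsilon\rangle$ is a Rademacher sum of
variance at most $Y_l/L^2$. By Chernoff's bound with parameter $5L/3$, its
modulus exceeds $0.9$ with probability at most $2e^{-1.5L+1.4Y_l}$. Averaging
over $\cK$ and summing over $l$ gives $2K^{-\alpha}$.
\end{proof}

\begin{rem}
The constant $C$ obtained here is enormous, because we kept the values of
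$C_\mu$ and $C_{\rm spar}$ from \cite{ACC}. If they are divided by $2$ and
$4$ respectively, \cite[Theorem 3.1]{CD} gives
$\bP(\|G-I\|\ge r)\le216K^{-\alpha}$ directly, and $C=218$ works.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{main}, parts (b) and (c)]
Assumption~\ref{var} gives $\log p\le(1+\alpha)\log(K)^2\log(1/\rho)$.
Combining it with Assumptions~\ref{spar} and \ref{dim}, we get
\[
s\,\fs\sqrt n\le\frac K{\sqrt{n\log p}}\le C_K\sqrt c,\qquad
K+\alpha\log p\le(C_K+1)cn .
\]
So \eqref{H} holds if $c$ is small and $p_0$ is large in terms of $C_K$. Part
(b) follows from (a) and Lemma~\ref{centers}, by conditioning on the
partition and $\beta$.

In case (c), $s\mu(\fC)\le\frac r2\cdot\frac K{\log K\log p}\le\frac r2$ if
$p_0$ is large. The absolute row sums of $G-I$ are thus at most $r/2<1/4$.
Hence $\sigma_{\min}(G)\ge1-r$ and $\|G^{-1}\varepsilon\|_\infty\le4/3$, and
the inner products in \eqref{C} are at most $1/3$ in modulus. So (a) applies
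to every $\cK$ and $\varepsilon$.
\end{proof}

\section{Why the original statement must be amended}\label{amend}

\subsection{The hypotheses}
One assumption of \cite{ACC} imposes a positive lower bound on
\[
C_{col}=\frac12\Big(\sqrt{\frac2{(1-r)(1+\alpha)}}-(1+r)\Big).
\]
This number is negative, since $\alpha\ge1$ and $(1-r)(1+r)^2>1$ for
$r\in(0,1/2)$. The printed theorem is therefore vacuous. The constant
$C_{col}$ occurs in no other hypothesis and not in the conclusion, so we
delete that assumption.

Deleting it does not rescue the original argument, which needs
\[
|X_j^tX_{T^*}(X_{T^*}^tX_{T^*})^{-1}\varepsilon|\le1/2
\qquad\text{for all }j\notin T^*.
\]
For $j$ in an active cluster, the left side tends to $1$ as $\fs\to0$.

\subsection{The probability}
The following example uses the bias of the LASSO on large signals, a
mechanism studied in \cite{Bel}.

\begin{prop}\label{counter}
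Let $\alpha=1$, $r=1/4$, $\rho=1/p$ and $n=\lceil\sqrt p\rceil$, so that the
announced failure probability is at most $4/p$. There are models satisfying
all the other assumptions of \cite{ACC} in which, as $p\to\infty$, the
probability that \eqref{target} fails
\begin{itemize}
\item[(a)] stays bounded away from zero, with $K_o=1$;
\item[(b)] tends to one, with $K_o=1/\rho$.
\end{itemize}
\end{prop}

\begin{proof}
Fix a large odd $K$. In (a) let $s$ be the least odd integer with
$s\ge1+8\log K$, and in (b) let $s=K$. Put $\omega=1/(16s^2)$. Let $\fC^t\fC$
be the identity, except that the off-diagonal entries of its leading
$s\times s$ block equal $-(1-\omega)/(s-1)$. Its eigenvalues lie in
$[\omega,2]$, and $f=\fC_1+\dots+\fC_s$ has norm
$\sqrt{s\omega}=1/(4\sqrt s)$.

Take clusters of nearly equal sizes, and draw $\cK,\varepsilon$ as in
Assumption~\ref{gen}. Give $\beta$ a single nonzero entry $\varepsilon_kM$ in
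each cluster $k\in\cK$, where $M>2\lambda\sqrt K/\omega$. The assumptions
hold for large $p$ and all small enough $\fs$.

Consider the event that $\cK=\{1,\dots,s\}$ and $\|P_Wz\|_2\le\lambda$. Its
probability tends to $\binom Ks^{-1}$. Suppose first that $\fs=0$. Then
$X\gamma=0$ and $h=\fC(\hat b-b)$, where $\hat b$ is the vector of cluster
sums of $\hat\beta$. By \eqref{kkt}, $\|\fC^th\|_\infty\le2\lambda$, so
$\|\hat b-b\|_2<M$. Each active cluster therefore contains an entry of
$\hat\beta$ with sign $\varepsilon_k$, and \eqref{kkt} gives
$\langle\fC_k,z-h\rangle=\lambda\varepsilon_k$. As $s$ is odd,
$|\langle f,z-h\rangle|\ge\lambda$. Hence
$\|h\|_2\ge4\lambda\sqrt s-\lambda$, and the left side of \eqref{target} is at
least $9\lambda^2s$. The right side is less than $7.5\lambda^2s$, because
$r^*<0.4$.

The fit $X\hat\beta$ is unique and the minimizers are locally bounded, so the
fit is continuous in $(X,y)$. Also $X\gamma\to0$ as $\fs\to0$. For each $p$ we
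can thus choose $\fs>0$ so small that \eqref{target} still fails on the same
event, up to probability $1/p$.
\end{proof}

\section{Conclusion}

The inequality of Assoweh, Caron and Chr\'etien follows from one dual vector,
with no Cand\`es--Plan condition on the design itself. The noise and the
scatter inside the clusters together cost a probability of at most
$p^{-\alpha}$. The only other loss comes from drawing bad active centers or
signs. It disappears when the coherence of the centers is at most
$C_\mu/\log p$. Under the bound $C_\mu/\log K$ it is $O(K^{-\alpha})$ and need
not vanish as $p\to\infty$; we do not claim that this order is optimal.

\end{document}
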